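# Quasi-Polynomial Global Optimization for Appointment Scheduling with Time-Dependent No-Shows Under Regularity Conditions, with a Matching Conditional Lower Bound for Short Sessions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The appointment scheduling problem becomes nonconvex when the probability that a patient shows up depends on the appointment time. We show that, under regularity conditions, its global optimum can nevertheless be approximated in time quasi-polynomial in both the size of the problem and the inverse accuracy. Let $N$ bound the number of patients, the session length $T$, the mean service times, the Lipschitz constant of the show-up functions, and $1/\varepsilon$. Suppose that patients are independent, that show-up probabilities are bounded away from zero, and that service times satisfy a uniform Cramér condition, as any fixed distribution with a density does. Then, for cost rates summing to one, a schedule within $\varepsilon$ of the global optimum can be found in time $N^{O(\log N+T)}$. Under a further analyticity condition, met by light-tailed and log-normal distributions, the time is $N^{O(\log^2N)}$ for every $T$. Conversely, under the exponential time hypothesis, time $N^{o(\log N)}$ is impossible even for $T=1$ and one fixed, specially constructed distribution that meets both conditions.

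**Summary of Contribution:** This paper gives global optimality guarantees for a scheduling model with decision-dependent uncertainty. The key result is structural. Under the two conditions above, the completion-time distribution of a single-server queue over the session can be described accurately with polylogarithmically many bits, whatever the schedule and the level of congestion.

**Keywords:** appointment scheduling • no-show • decision-dependent uncertainty • global optimization • metric entropy • computational complexity

## 1. Introduction

A clinic that sets appointment times must balance the waiting of its patients against the idle time and overtime of its provider. Service times are random, and some patients do not come. If attendance does not depend on the schedule, the expected cost is convex in the appointment times, and a local optimum is a global one.

Attendance does depend on the time of day, however (Kong et al. 2020). Homem-de-Mello et al. (2022) formulate the resulting problem with continuous service times and a general smooth show-up function. They show that it is nonconvex, derive a gradient estimator, and run a local method from several starting points. This leaves open whether a schedule that is provably close to the best one can be computed without searching an exponential space.

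The obstacle is that the past influences the future through a whole probability distribution, namely that of the time at which the server finishes the work booked so far. A dynamic program must carry this distribution as its state, and a direct discretization produces exponentially many states.

In this paper, we show that far fewer states can actually occur. The argument has two ingredients. The first concerns recent patients. Each random service time damps high frequencies, so that logarithmically many patients compress all earlier history, within a given time window, into a small number of dimensions. The second concerns remote patients. Their combined effect is close to a single analytic function, which has a short description. Neither ingredient requires the queue to be stable or to forget its past, so overbooked sessions are covered.

Let $N$ bound the numerical parameters of the instance and $1/\varepsilon$, as in (4) below. Our contributions are as follows.

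- For independent patients with Lipschitz show-up functions bounded away from zero and service times satisfying a uniform Cramér condition, we compute a globally $\varepsilon$-optimal schedule in time $N^{O(\log N+T)}$. Under an additional analyticity condition, the time is $N^{O(\log^2N)}$ for all session lengths (Theorem 6). These conditions hold for the three service distributions and six show-up patterns used by Homem-de-Mello et al. (2022).
- Under the same conditions and within the same bounds, we also optimize the order of the patients when they fall into $O(\log N)$ classes (Corollary 7).
- Assuming the exponential time hypothesis (ETH), we rule out time $N^{o(\log N)}$, and hence a fully polynomial approximation scheme, for $T=1$ and one fixed distribution that meets both conditions (Theorem 8). Under ETH, the worst-case complexity for sessions with $T=O(\log N)$ is therefore $N^{\Theta(\log N)}$.

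## 2. Literature Review

With exogenous uncertainty and a fixed order of patients, global optimization rests on convexity (Denton and Gupta 2003, Begen et al. 2012) or discrete convexity (Begen and Queyranne 2011, Zacharias and Yunes 2020).

For time-dependent attendance, LaGanga and Lawrence (2012) give a heuristic, and Kong et al. (2020) treat a distributionally robust model through conic approximations. The method of Homem-de-Mello et al. (2022) seeks stationary points. Khalilpourazari and Hashemi Doulabi (2026) give an exact mixed-integer formulation on a time grid, which also allows unpunctuality, and solve instances with up to 14 patients. Like us, they use completion-time distributions as states. A compact integer program does not by itself bound the running time, and we know of no published global guarantee for this problem in time quasi-polynomial in both $n$ and $1/\varepsilon$.

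### 2.1. Covering Arguments

Merging nearby states of a dynamic program is a standard technique (Woeginger 2000). Hsu et al. (2007) bound the cost of planning in partially observable decision processes by the covering number of the reachable beliefs. Our algorithm follows this principle, and our contribution is the bound on the covering number. Golowich et al. (2022) obtain quasi-polynomial planning from informative observations, which a static schedule does not have. Daskalakis and Papadimitriou (2015) construct quasi-polynomial covers for sums of independent indicators. In our setting, the partial sums are also reflected at an arbitrary boundary.

The proofs adapt several known tools: eigenvalue counting for time and band limiting (Landau and Pollak 1962), the volume argument behind the inequality of Horn (1950), the workload decomposition of Beneš (1963), contour compression of convolution histories (Schädle et al. 2006), and entropy bounds for analytic functions (Kolmogorov and Tikhomirov 1959). The lower bound starts from the vertex-grouping idea of Cygan et al. (2017).

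## 3. The Model

### 3.1. Problem Description

One provider serves $n$ patients in a given order during a session $[0,T]$. A schedule is a vector $\mathbf r$ with $0\le r_1\le\dots\le r_n\le T$. Patient $i$ arrives punctually with probability $p_i(r_i)$ and otherwise does not come. Let $A_i$ be the attendance indicator, $U_i\ge0$ the service time, and $Y_i=A_iU_i$. Given the schedule, all the $A_i$ and $U_i$ are independent, and $\bar\mu:=\max_i\mathbb E U_i$ is finite.

### 3.2. Problem Formulation

Put $C_0=0$ and $r_{n+1}=T$. The start and completion times are
$$B_i=\max(C_{i-1},r_i),\qquad C_i=B_i+Y_i .$$
The total cost of waiting, idle time, and overtime is
$$TC=c_w\sum_{i=1}^nA_i(B_i-r_i)+c_I\sum_{i=1}^{n+1}(B_i-C_{i-1})+c_o(B_{n+1}-T).\tag{1}$$
The rates are nonnegative, and we scale them so that $c_w+c_I+c_o=1$. We minimize $f(\mathbf r)=\mathbb E[TC]$, and call $\mathbf r$ *$\varepsilon$-optimal* if $f(\mathbf r)\le\min f+\varepsilon$. When all the $p_i$ coincide, this is problem (7) of Homem-de-Mello et al. (2022), written in terms of arrival times.

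**Assumption 1.** *Each $p_i$ is $L$-Lipschitz with values in $[p_{\min},1]$, where $p_{\min}>0$. For some $\gamma\in(0,1)$, each service time $U$ satisfies the Cramér condition*
$$|\mathbb E e^{\mathrm i\xi U}|\le1-\gamma\min(1,\xi^2)\qquad(\xi\in\mathbb R).\tag{2}$$

The next assumption is needed only for long sessions.

**Assumption 2.** *For some $\alpha\in(0,1]$ and $M\ge1$, the transform $\varphi(s)=\mathbb Ee^{-sU}$ of each service time extends analytically to $\Omega=\{s:\operatorname{Re}s>-\alpha\min(1,|\operatorname{Im}s|)\}$, where*
$$|\varphi(s)|\le M,\qquad|\varphi(s)-1+s\,\mathbb EU|\le M|s|^2.\tag{3}$$

Implied constants in the upper bounds depend only on $p_{\min}$ and $\gamma$, and on $\alpha$ and $M$ when Assumption 2 is used. We measure running time in terms of
$$N=2+n+T+\bar\mu+L+1/\varepsilon .\tag{4}$$

**Remark 1.** Any distribution with a density satisfies (2) for some $\gamma$. For $|\xi|\ge1$, use continuity and the Riemann–Lebesgue lemma. For $|\xi|\le 1$, use $1-|\mathbb Ee^{\mathrm i\xi U}|^2=\mathbb E[1-\cos\xi(U-U')]$, where $U'$ is an independent copy of $U$.

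Condition (3) follows from Taylor's formula whenever $U$ has an exponential moment. This covers exponential, gamma, phase-type, and bounded distributions. It also holds for a log-normal distribution. Its density $\rho$ is analytic off the negative axis, and $|\rho(ye^{\pm\mathrm i\pi/4})|$ is a constant multiple of $\rho(y)$. Rotating the integral for $\varphi$ onto these two rays extends it to $|\arg s|<3\pi/4$. Then (3) follows from $|e^{-z}|\le1$ and $|e^{-z}-1+z|\le|z|^2/2$ for $\operatorname{Re}z\ge0$.

**Remark 2.** The transform of $Y_i$ is $1-p+p\varphi$ with $p=p_i(r_i)$. Hence $Y_i$ inherits (3), and it inherits (2) with $\gamma p_{\min}$ in place of $\gamma$.

## 4. Covering the Completion-Time Distributions

Let $\kappa_j$ be the law of $Y_j$, and let $G_j(t)=\mathbb P(C_j\le t)$. Then
$$G_j=P_jG_{j-1},\qquad\text{where }P_jg:=\kappa_j*(\mathbf 1_{[r_j,\infty)}g).\tag{5}$$
The values of $P_jg$ up to any time $b$ depend only on the values of $g$ on $[r_j,b]$. Moreover, $P_j$ has norm at most one on both $L^1(-\infty,b]$ and $L^2(-\infty,b]$.

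Throughout this section, $H\ge\max(n,T,2)$. Each pair $(r_j,\kappa_j)$, called the *decision* for patient $j$, is taken from a list of at most $H$ possibilities. All listed laws satisfy (2) with a common constant, again denoted by $\gamma$. We may assume that $H$ exceeds any given constant. Put
$$K=\ln H,\qquad J=\lceil c_0K\rceil,$$
where $c_0$ is a sufficiently large constant. Our goal is to cover all possible functions $G_m$ by few balls in $L^1[0,T]$.

We begin with the effect of $J$ consecutive patients.

**Proposition 1.** *Let $1\le w\le H$, and fix the decisions for patients $i+1,\dots,i+J$. As the earlier decisions vary, the restrictions of $G_{i+J}$ to $(-\infty,r_{i+1}+w]$ can be covered by $H^{O(w)}$ balls of radius $H^{-4}$ in $L^1$.*

**Proof.** Let $I=[r_{i+1},r_{i+1}+w]$ and $d=\lceil w\rceil$. The function $G_{i+J}$ vanishes to the left of $I$. On $I$ it equals $P(G_i|_I)$, where $P=P_{i+J}\cdots P_{i+1}$ and each factor is viewed as an operator on $L^2(I)$.

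The quadratic form $g\mapsto\frac1{2\pi}\int_{-1}^1|\hat g(\xi)|^2d\xi$ on $L^2(I)$ is nonnegative and has kernel $\sin(t-u)/(\pi(t-u))$. Its trace is $w/\pi$, so at most $d$ of its eigenvalues exceed $1/2$. If $g$ is orthogonal to the corresponding eigenvectors, Plancherel's identity and (2) give
$$\|\kappa_j*g\|_2\le\tau\|g\|_2,\qquad\tau^2:=\tfrac12+\tfrac12(1-\gamma)^2<1 .$$
Apply this to $\mathbf 1_{[r_j,\infty)}g$. It follows that each factor $P_j$ has norm at most $\tau$ on some subspace of codimension at most $d$.

The restriction of $P_j$ to any subspace of dimension $2d$ therefore has $d$ singular values at most $\tau$, and the others are at most one. Thus $P_j$ multiplies $2d$-dimensional volumes by at most $\tau^d$, and $P$ multiplies them by at most $\tau^{dJ}$.

Let $\Pi$ be the spectral projection of $P^*P$ for the interval $(\tau^J,\infty)$. If its range contained a subspace of dimension $2d$, then $P$ would multiply volumes in that subspace by more than $\tau^{dJ}$. Hence $\Pi$ has rank less than $2d$. Also, $\|P-P\Pi\|\le\tau^{J/2}\le H^{-6}$.

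Because $\|G_i|_I\|_2\le\sqrt w$, the vector $P\Pi(G_i|_I)$ lies in a ball of radius $\sqrt w$ in a fixed space of dimension less than $2d$. That ball has an $H^{-5}$-net of size $H^{O(w)}$. The resulting error in $L^1(I)$ is at most $\sqrt w\,(H^{-5}+\sqrt wH^{-6})\le H^{-4}$. □

For long sessions, we also need to describe the effect of remote patients. The next result concerns sums without reflection. Write $h_\ell=\sqrt{12M\ell K}$.

**Proposition 2.** *There is a constant $\theta\in(0,1)$ with the following property. Let $Z$ be a sum of $\ell\ge1$ independent nonnegative variables satisfying (2) and (3). Then*
$$\mathbb P(Z\le\mathbb EZ-h_\ell)\le H^{-3}.\tag{6}$$
*Moreover, if $x\ge\max(0,\mathbb EZ-h_\ell)$ and $x+\ell\ge J$, there is an entire function $g_x$, depending continuously on $x$, such that*
$$\int_0^T|\mathbb P(Z\le x+y)-g_x(y)|\,dy\le2H^{-3}$$
*and $|g_x|\le H^{O(1)}$ on $\mathcal D:=\{y+\zeta:\ 0\le y\le T,\ |\zeta|\le\theta(1+y)/2\}$.*

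**Proof.** For real $s>0$, (3) gives $\mathbb Ee^{-s(Z-\mathbb EZ)}\le e^{M\ell s^2}$. Markov's inequality with $s=h_\ell/(2M\ell)$ proves (6).

Consider one summand, with transform $\varphi$ and mean $\mu$. Taking $s=1$ in (3) shows that $\mu\le M+1$. For $\theta\le\alpha/4$, define the contour
$$s(\xi)=\mathrm i\xi-\theta\min(1,|\xi|),\qquad\xi\in\mathbb R .$$
The open disc with center $\mathrm i\xi$ and radius $(\alpha/2)\min(1,|\xi|)$ lies in $\Omega$. By Schwarz's lemma, an analytic function bounded by $A$ on this disc changes by at most $4A\theta/\alpha$ between $\mathrm i\xi$ and $s(\xi)$.

For $|\xi|\ge1$, apply this to $\varphi$, with $A=M$. For $0<|\xi|\le1$, apply it to $e^{\mu s}\varphi(s)-1$, for which (3) gives $A=O(\xi^2)$. Together with (2), a sufficiently small $\theta$ yields
$$|\varphi(s(\xi))|\le e^{-\gamma/2}\quad(|\xi|\ge1),\qquad|e^{\mu s(\xi)}\varphi(s(\xi))|\le e^{-\gamma\xi^2/2}\quad(|\xi|\le1).\tag{7}$$

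Let $\eta=H^{-3}$, and obtain $\tilde Z$ by adding two independent uniform variables on $[0,\eta]$ to $Z$. The distribution functions of $Z$ and $\tilde Z$ differ by $\eta$ in $L^1$. The added term has transform $\chi(s)=((1-e^{-\eta s})/(\eta s))^2$, which is $O(\min(1,|\eta s|^{-2}))$ for $-1\le\operatorname{Re}s\le0$. If $\Phi$ is the product of the $\ell$ transforms, the density of $\tilde Z$ is
$$\rho(z)=\frac1{2\pi\mathrm i}\int e^{sz}\Phi(s)\chi(s)\,ds .$$
The integral is initially over the imaginary axis. We may move it to the contour $s(\xi)$, because the integrand is analytic in between, continuous at zero, and $O(|s|^{-2})$ at infinity.

Write $\rho=\rho_0+\rho_1$, where $\rho_0$ comes from $|\xi|\le1$. For real $z\ge x$, (7) and $x+\ell\ge J$ give
$$|\rho_1(z)|=O(\eta^{-1}e^{-\theta x-\gamma\ell/2})\le H^{-5}.$$
The function $\rho_0$ is entire. Let $z=x+y+\zeta$, with $y$ and $\zeta$ as in the definition of $\mathcal D$. For $|\xi|\le1$,
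$$\operatorname{Re}\big[s(\xi)(z-\mathbb EZ)\big]\le|\xi|(\theta h_\ell-\theta y+2|\zeta|)\le|\xi|h_\ell+1 .$$
By (7), the integrand defining $\rho_0(z)$ is then at most a constant times
$$\exp(|\xi|h_\ell-\gamma\ell\xi^2/2)\le\exp\big(h_\ell^2/(2\gamma\ell)\big)=H^{6M/\gamma}.$$
Set $g_x(z)=\mathbb P(\tilde Z\le x)+\int_0^z\rho_0(x+v)\,dv$. This function is bounded by $H^{O(1)}$ on $\mathcal D$, and its $L^1$ error is at most $\eta+T^2H^{-5}\le2H^{-3}$. □

We now restore the reflections. A single origin turns out to work for the contributions of all remote patients.

**Proposition 3.** *Suppose that the listed laws also satisfy (3). There is a set $\mathcal F$ of $H^{O(K^2)}$ functions with the following property. Whenever $1\le i\le m\le n$, $b\ge r_i$, and $(m-i)+(b-r_i)\ge J$, the function*
$$t\longmapsto\mathbf 1_{\{t\ge b\}}\,\mathbb P(C_i+Y_{i+1}+\dots+Y_m\le t)\tag{8}$$
*is within $O(H^{-2})$ of a member of $\mathcal F$ in $L^1[0,T]$.*

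**Proof.** Let $Z_j=Y_j+\dots+Y_m$, with distribution function $F_j$, and let $D_j=C_j+Z_{j+1}$. Then $D_j=\max(C_{j-1},r_j)+Z_j$ and $D_{j-1}=C_{j-1}+Z_j$, where $Z_j$ is independent of $C_{j-1}$. Telescoping gives
$$\mathbb P(D_i\le t)=F_1(t)+\sum_{j=1}^i\mathbb E\Big[\mathbf 1_{\{C_{j-1}<r_j\}}\big(F_j(t-r_j)-F_j(t-C_{j-1})\big)\Big].\tag{9}$$
This is a signed mixture of the functions $F_j(t-u)$ with $j\le i$ and $0\le u\le r_j$. Its total weight in absolute value is at most $2i+1\le3H$.

Define
$$a=\max\Big\{b,\ \max_{j\le i}\,(r_j+\mathbb EZ_j-h_{m-j+1})\Big\}.$$
Because $D_i\ge r_j+Z_j$ for every $j\le i$, (6) shows that (8) is at most $H^{-3}$ for $t<a$. If $a>T$, the zero function is a sufficient approximation.

Otherwise, write $t=a+y$. For every term of the mixture, $x=a-u$ and $\ell=m-j+1$ satisfy the hypotheses of Proposition 2. Indeed, $x\ge\mathbb EZ_j-h_\ell$, $x\ge b-r_i$, and $\ell>m-i$. Mixing the functions supplied by that proposition, we find that (8) is within $O(H^{-2})$ of
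$$\mathbf 1_{\{t\ge a\}}\,g(t-a),$$
where $g$ is entire and bounded by $H^{O(1)}$ on $\mathcal D$.

It remains to discretize $a$ and $g$. By Cauchy's estimate, $|g'|\le H^{O(1)}$ on $[0,T]$. We can therefore round $a$ to one of $H^{O(1)}$ values at an $L^1$ cost of $H^{-2}$.

Next, cover $[0,T]$ by $O(K)$ intervals of the form $[y,y+\theta(1+y)/4]$. Each has half the radius of the corresponding disc in $\mathcal D$ as its length, so a Taylor polynomial of degree $O(K)$ approximates $g$ on it within $H^{-4}$. After the disc is scaled to unit radius, the coefficients are bounded by $H^{O(1)}$, and we round them to precision $H^{-5}$. Altogether we record $O(K^2)$ numbers, each with $H^{O(1)}$ possible values. □

**Theorem 4.** *In the setting of this section, for each $m\le n$, the possible functions $G_m$ can be covered by $H^{O(\log H+T)}$ balls of radius $1/H$ in $L^1[0,T]$. If the listed laws also satisfy (3), then $H^{O(\log^2H)}$ balls suffice.*

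**Proof.** If $m\le2J$, there are at most $H^{2J}$ functions. Otherwise, fix the last $2J$ decisions, at the cost of a factor $H^{2J}$ in the count. The first statement follows from Proposition 1 with $i=m-J$ and $w=\max(1,T)$. For the second statement, we distinguish two cases.

Suppose first that $r_{i+1}-r_i\ge J$ for some $i$ with $m-2J<i<m$. Proposition 3, with $i$ in place of $m$ and $b=r_{i+1}$, covers $\mathbf 1_{[r_{i+1},\infty)}G_i$ with error $O(H^{-2})$. The function $G_m$ is its image under the fixed $L^1$ contraction $P_m\cdots P_{i+1}$, so the bound follows.

If there is no such gap, then $r_m-r_{m-2J+1}\le2J^2$. Put $i=m-J$. Iterating (5) gives
$$G_m(t)=\mathbb P(C_i+Y_{i+1}+\dots+Y_m\le t)-\sum_{j=i+1}^m\big[\kappa_m*\dots*\kappa_j*(\mathbf 1_{(-\infty,r_j)}G_{j-1})\big](t).$$
The first term is covered by Proposition 3 with $b=r_i$. Each of the other $J$ terms is the image, under a fixed $L^1$ contraction, of one and the same function: the restriction of $G_i$ to $(-\infty,r_m]$. Proposition 1, applied to patients $m-2J+1,\dots,m-J$ with $w=2J^2$, covers that restriction by $H^{O(K^2)}$ balls of radius $H^{-4}$. The combined cover has $H^{O(K^2)}$ elements and error $O(H^{-2})+JH^{-4}\le1/H$. □

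## 5. Algorithms

The algorithm is given the mean service times and can evaluate the show-up functions. It can also either evaluate the service-time distribution functions or sample from them. Each evaluation or sample counts as one step, and precision $N^{-O(1)}$ suffices throughout.

### 5.1. States and Their Estimation

The *state* of a partial schedule $(r_1,\dots,r_i)$ is the triple $(v_i,\mathbb EC_i,G_i|_{[0,T]})$, where $v_i$ is the expected cost incurred so far:
$$v_i=\sum_{j\le i}\big[c_wp_j(r_j)(\mathbb EB_j-r_j)+c_I(\mathbb EB_j-\mathbb EC_{j-1})\big].$$
The *distance* between two states is the sum of the absolute differences of their first two components and the $L^1$ distance between their third components.

**Proposition 5.** *(i) If two partial schedules have the same length and are completed by the same appointments, their costs differ by at most $n$ times the distance between their states.*

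*(ii) Rounding all appointments down to multiples of $h=\varepsilon/(4n(1+n\bar\mu L))$ changes the cost by at most $\varepsilon/2$.*

*(iii) For any $\Delta\ge N^{-O(1)}$, the state of a partial schedule on this grid can be estimated within distance $\Delta$ in time $N^{O(1)}$. With sampling, the estimates for all partial schedules on the grid are simultaneously correct with probability at least $1-e^{-N}$.*

**Proof.** (i) Let $V(y)$ be the expected remaining cost when $C_i=y$. Every later start time is nondecreasing and 1-Lipschitz in $y$, and the remaining idle time is $B_{n+1}-y-\sum_{j>i}Y_j$. The slopes of $V$ thus lie in $[-c_I,nc_w+c_o]$, an interval of length at most $n$ that contains zero. On $[T,\infty)$, the function $V$ is affine, say with slope $V_\infty'$. Consequently,
$$\mathbb EV(C_i)=V(T)+V'_\infty(\mathbb EC_i-T)+\int_0^T\big(V'_\infty-V'(t)\big)G_i(t)\,dt .\tag{10}$$
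The total cost is $v_i+\mathbb EV(C_i)$, and the claim follows.

(ii) For fixed attendance and service times, every $r_j$ and $B_j$ decreases by an amount in $[0,h]$. The cost therefore changes by at most $nh$. Switching $A_j$ from zero to one adds a waiting time of mean at most $n\bar\mu$ and increases $C_j$ by $U_j$. By the slope bound in (i), this changes the expected cost by at most $2n\bar\mu$. Each show-up probability changes by at most $Lh$. The total change is at most $nh+2n^2\bar\mu Lh\le\varepsilon/2$.

(iii) We have
$$\mathbb EB_j=\mathbb EC_{j-1}+\int_0^{r_j}G_{j-1}(t)\,dt,\qquad\mathbb EC_j=\mathbb EB_j+p_j(r_j)\,\mathbb EU_j .$$
It thus suffices to know each $G_j$ within $\Delta/(3n^2)$ in $L^1[0,T]$.

If the distribution functions are available, round the service times to a lattice of mesh $\eta$ that refines the appointment grid. This changes each $G_j$ by at most $n\eta$ in $L^1$. Recursion (5) on $[0,T]$ then consists of finite convolutions.

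With sampling, use the empirical distributions of $R$ simulated sessions. The uniform error of each exceeds $\zeta$ with probability at most $2e^{-2R\zeta^2}$ (Massart 1990). There are $N^{O(n)}$ partial schedules on the grid, so $R=N^{O(1)}$ suffices by a union bound. □

### 5.2. Description of the Method

**Step 0.** Form the grid of Proposition 5, and set $\Delta=\varepsilon/(14n^2)$. Retain the empty schedule.

**Step 1.** Extend every retained partial schedule by one appointment, in every feasible way on the grid. Estimate the state of each candidate within $\Delta$.

**Step 2.** Scan the candidates in any order. Discard a candidate if an already retained candidate has the same last appointment and an estimated state within distance $3\Delta$ of its own. Otherwise, retain it.

**Step 3.** If fewer than $n$ patients have been booked, return to Step 1 with the newly retained candidates. Otherwise, estimate their costs by (10), and return one with the smallest estimate.

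### 5.3. Global Optimality and Running Time

**Theorem 6.** *Under Assumption 1, the method returns an $\varepsilon$-optimal schedule in time $N^{O(\log N+T)}$. Under Assumptions 1 and 2, it does so in time*
$$N^{O(\log N+\min\{T,\ \log^2N\})}.$$
*The method is deterministic if the distribution functions can be evaluated. With sampling, these statements hold with probability at least $1-e^{-N}$.*

**Proof.** Start with a best schedule on the grid, and follow it through the stages. Whenever its current initial part is discarded, replace that part by the retained candidate responsible. The remaining appointments are still feasible. The true states are within $5\Delta$, so the cost rises by at most $5n\Delta$.

Some retained complete schedule is therefore within $5n^2\Delta$ of the grid optimum. The final selection loses at most $2n\Delta$. These losses sum to at most $\varepsilon/2$, and Proposition 5(ii) gives $\varepsilon$-optimality.

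For the running time, choose $H=N^{O(1)}$ at least as large as $N$, the grid size, and $8/\Delta$. By Remark 2, Theorem 4 applies. The first two components of a state lie in $[0,T+n^2\bar\mu]$. Divide this range into intervals of length $\Delta/4$. A choice of two such intervals and one ball from Theorem 4 defines a cell of diameter less than $\Delta$.

Retained candidates of the same length and with the same last appointment have true states more than $\Delta$ apart. Each cell contains at most one of them. The number retained at any stage is thus at most $N^{O(1)}$ times the size of the cover, and the work is polynomial in that number and $N$. □

**Remark 3.** The method never constructs the cover and does not use $p_{\min},\gamma,\alpha$, or $M$. Its output is $\varepsilon$-optimal for all independent service times with finite means and all Lipschitz show-up functions. The remaining conditions serve only to bound its running time.

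**Corollary 7.** *Suppose that Assumption 1 holds.*

*(i) If $c_I,c_o>0$, then taking $\varepsilon=\varepsilon'\gamma p_{\min}\min(c_I,c_o)$ gives a schedule of cost at most $(1+\varepsilon')\min f$.*

*(ii) Suppose that the patients form $q$ classes, each with its own show-up function and service distribution, and that their order is also a decision. An $\varepsilon$-optimal order and schedule can be found within the applicable bound of Theorem 6 multiplied by $\min\{2^n,(n+1)^q\}$. For $q=O(\log N)$, the bounds are unchanged.*

**Proof.** (i) By (1), $f\ge\min(c_I,c_o)\,\mathbb E|B_n+Y_n-T|$. For every real $y$,
$$\mathbb E|Y_n-y|\ge\big|1-\mathbb Ee^{\mathrm i(Y_n-y)}\big|\ge1-|\mathbb Ee^{\mathrm iY_n}|\ge\gamma p_{\min}.$$
Because $Y_n$ is independent of $B_n$, we obtain $\min f\ge\gamma p_{\min}\min(c_I,c_o)$.

(ii) Let Step 1 also choose the class of the next patient. In Step 2, compare only candidates that have used the same number of patients from each class. Such candidates have the same feasible completions when their last appointments agree. The lists in Theorem 4 grow by a factor of at most $n$, and there are at most $\min\{2^n,(n+1)^q\}$ vectors of class counts. □

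## 6. Computational Complexity

We now show that the exponent $\log N$ is necessary. ETH asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $2^{cv}$ times a polynomial in the input length (Impagliazzo and Paturi 2001). It implies that 3-colorability of graphs with $v$ vertices and maximum degree four cannot be decided in time $2^{o(v)}$ (Cygan et al. 2017, lemma 1 of the arXiv version).

**Theorem 8.** *Fix rational cost rates with $c_w>0$. There is a service-time distribution with a density and bounded support such that, under ETH, no deterministic algorithm finds $\varepsilon$-optimal schedules in time $N^{o(\log N)}$. This holds even when $T=1$ and all patients have this distribution and a common show-up function $p$. The function $p$ can be taken continuously differentiable, with $0.4\le p\le0.8$ and $|p'|\le0.1$, and given explicitly by at most $N$ quadratic pieces.*

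The construction uses about $\log N$ patients, each of whose appointment times encodes about $\log N$ bits. Time-dependent attendance creates a quadratic interaction between pairs of patients. Rare, very short services cancel this interaction and leave a prescribed compatibility test in its place.

**Proof.** Auxiliary notation is local to this proof. Put $c=c_I+c_o$ and $\mu=100$.

*Step 1: From a graph to labels.* Take a graph with $v$ vertices and maximum degree four, and let $s=\lceil\sqrt v\rceil$. Let $k$ be the least power of two with $k\ge17s+17$. We may assume that $k$ is large.

Place the vertices greedily into $k$ groups, maintaining three properties: each group has at most $s$ vertices; vertices within distance two are in different groups; and at most one edge joins any two groups. For a new vertex, these rules exclude at most $s$, $16$, and $16s$ groups, respectively. Some group is therefore available.

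Number the groups $k+1,\dots,2k$. A *label* is a vector $\sigma$ with entries in $\{1,2,3\}$, indexed by the groups. Each assignment of three colors to the vertices of group $j$ defines an *admissible* label for $j$, in which $\sigma_l$ is the color of the endpoint in group $j$ of the edge to group $l$. If there is no such edge, set $\sigma_l=1$ for $l\ge j$ and $\sigma_l=2$ for $l<j$.

For $i<l$, a label $\sigma$ of $i$ and a label $\sigma'$ of $l$ *conflict* if $\sigma_l=\sigma'_i$. The graph is 3-colorable exactly when admissible labels can be chosen without conflict.

We use $n=2k$ patients. Patient $j>k$ represents group $j$. Each patient $j\le k$ has a single dummy label, which is admissible. Steps 2–5 depend on $k$ but not on the graph.

*Step 2: From labels to positions.* Number all pairs $(j,\sigma)$, admissible or not, by $a=1,\dots,D$, where $D=k+k3^k$. Put $X=12D^3$. The pair $(j,\sigma)$ with number $a$ receives the negative integer *position*
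$$x(j,\sigma)=X(2^j-2^{n+1})+a+2Da^2 .$$
The positions of patient $j$ lie in $\mathcal I_j=X(2^j-2^{n+1})+[0,X/4]$. For $i<l$, differences $x(l,\sigma')-x(i,\sigma)$ lie in $\mathcal I_{il}=X(2^l-2^i)+[-X/4,X/4]$. The intervals $\mathcal I_{il}$ are pairwise disjoint.

As in the standard construction of Sidon sets, a difference also determines both labels. If their numbers are $a$ and $a'$, then $(a'-a)+2D(a'^2-a^2)$ determines the nonzero number $a'-a$ by reduction modulo $2D$, and it then determines $a'+a$.

For integers $d$, define $e(d)=1$ if $d$ is the difference belonging to a conflicting pair, and $e(d)=0$ otherwise.

*Step 3: The cost without short services.* For now, treat the show-up probabilities $\mathbf p=(p_1,\dots,p_n)$ as free parameters, and let all service times have mean $\mu$. Let $I_j\in[0,r_j]$ be the total idle time before $r_j$. Since $B_j=I_j+\sum_{i<j}Y_i$, equation (1) gives
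$$f=c_w\mu\sum_{i<j}p_ip_j+c_o\Big(\mu\sum_jp_j-1\Big)+\mathbb ER,\qquad R=c_w\sum_jA_j(I_j-r_j)+cI_{n+1}.\tag{11}$$

Write $r_j=1+z_j$. Suppose that the first patient who shows up, say $i$, is served until at least time 1. Then $I_j=r_i$ for all $j\ge i$. If nobody shows up, then $I_{n+1}=1$. Using these values in (11) and summing over $i$ gives the polynomial
$$F(\mathbf z,\mathbf p)=c_I+c_o\mu\sum_jp_j+c_w\mu\sum_{i<j}p_ip_j+\sum_j\big(b_j(\mathbf p)-c_wp_j\big)z_j,$$
where
$$b_j(\mathbf p)=p_j\Big(\prod_{i<j}(1-p_i)\Big)\Big(1+c_w\sum_{l>j}p_l\Big).$$

We expand $F$ at $\mathbf z=0$ and $p_1=\dots=p_n=1/2$. Write $b_j$ for the value of $b_j(\mathbf p)$ there. At this point,
$$\partial F/\partial p_j=\Lambda:=\mu\big(c_o+c_w(n-1)/2\big),\qquad\partial F/\partial z_j=-\Lambda\lambda_j,\quad\text{where }\lambda_j:=(c_w/2-b_j)/\Lambda .$$
Because $b_{j+1}\le b_j/2$ and $b_j\ge2^{-j}$, we have $\Lambda(\lambda_{j+1}-\lambda_j)\ge2^{-n}$. For large $k$, we also have $|\lambda_j|\le1/100$.

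For $i<l$, the mixed derivative along the directions $\partial_{z_i}+\lambda_i\partial_{p_i}$ and $\partial_{z_l}+\lambda_l\partial_{p_l}$ is
$$Q_{il}=c_w\mu\lambda_i\lambda_l-2b_l\lambda_i+c_w2^{-i}\lambda_l .$$
For $j>k$, we have $b_j=O(k2^{-k})$, so $\lambda_j$ is positive and of order $1/k$. Hence, for large $k$,
$$Q_{il}\ge2^{1-k}\qquad(k<i<l).\tag{12}$$

*Step 4: The service distribution.* For $k<i<l$ and integers $d\in\mathcal I_{il}$, set
$$\nu_k(d)=\big[Q_{il}+2^{-k}\big(e(d+1)-2e(d)+e(d-1)\big)\big]/b_l ,$$
and set $\nu_k(d)=0$ elsewhere. These weights are nonnegative by (12), and their sum is $2^{O(k)}$. The function $g(x)=\sum_d\nu_k(d)(x-d)^+$ has second difference $\nu_k$. On the integers of $\mathcal I_{il}$, it follows that
$$b_l\,g(d)=\tfrac12Q_{il}d^2+2^{-k}e(d)+(\text{an affine function of }d).\tag{13}$$

Let $\delta_k=2^{-\beta k}$, where $\beta$ is a large integer constant. For every sufficiently large power of two $k$, *layer $k$* spreads mass $\delta_k\nu_k(d)$ uniformly over $[\delta_kd,\delta_kd+\delta_k^2]$, for each $d$. All layers together lie in $[0,1]$ and have mass less than $1/2$. Spread the remaining mass uniformly over a unit interval, located so that the overall mean is $\mu=100$. This defines a single distribution, with a density and bounded support, that serves for all graphs.

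From now on, $\delta=\delta_k$. The notation $O^*(\cdot)$ hides a factor $2^{O(k)}$ that does not depend on $\beta$.

*Step 5: Expansion of the cost.* Consider any positions $x_1\le\dots\le x_n$, appointments $r_j=1+\delta x_j$, and probabilities $p_j=1/2+O^*(\delta)$. We claim that
$$f=F(\delta\mathbf x,\mathbf p)+\delta^2\Big[\sum_{i<l}b_l\,g(x_l-x_i)+c\,2^{-n}\sum_ig(-x_i)\Big]+O^*(\delta^3).\tag{14}$$

All appointments are within $\delta X2^{n+1}=O^*(\delta)$ of time 1. Call a service *short* if it is shorter than this amount. The variable $R$ differs from the value used in Step 3 by $O^*(\delta)$, and it differs only if the first service performed is short.

Layers $k'<k$ contain no short services, because their values are at least $\sqrt\delta$. Layer $k$ has mass $O^*(\delta)$, and all layers $k'>k$ together have mass $O^*(\delta^2)$. Up to an error $O^*(\delta^3)$, we therefore need only consider outcomes in which the first patient to show up, $i$, has a service time $U$ from layer $k$ and no other service is short.

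If the second patient to show up is $l$, an additional idle time $(r_l-r_i-U)^+$ enters every $I_j$ with $j\ge l$. Its coefficient in $R$ is $1+c_w\sum_{j>l}A_j$. The first two patients to show up are $i$ and $l$ with probability $2^{-l}+O^*(\delta)$. Moreover,
$$\mathbb E\big[(r_l-r_i-U)^+;\ U\text{ in layer }k\big]=\delta^2g(x_l-x_i)+O^*(\delta^3).$$
These facts give the first sum in (14). If only $i$ shows up, the additional idle time is $(1-r_i-U)^+$, with coefficient $c$. This gives the second sum and proves the claim.

We now choose the probabilities. The midpoints of the gaps between $\mathcal I_1,\dots,\mathcal I_n$ divide the line into $n$ intervals. Let $\pi$ be the continuous function with $\pi(0)=0$ and slope $\lambda_j$ on the $j$th interval. Assign to position $x$ the probability
$$p_x=\tfrac12+\delta\pi(x)+\delta^2u(x),$$
where $u(x)=O^*(1)$ is specified below.

The term of order $\delta$ in (14) is $\delta\Lambda\sum_j(\pi(x_j)-\lambda_jx_j)$. The function $\pi$ is convex. The $j$th term is constant and minimal on $\mathcal I_j$, and it is larger by at least $2^{-n}\delta$ at any position outside $\mathcal I_j$.

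Suppose next that $x_j\in\mathcal I_j$ for all $j$. Then each $\pi(x_j)$ is affine in $x_j$ with slope $\lambda_j$, and the first $k$ positions are fixed. By Taylor's formula, the terms of order $\delta^2$ that depend on more than one position are
$$\sum_{k<i<l}\big[Q_{il}x_ix_l+b_l\,g(x_l-x_i)\big].$$
By (13), the products $x_ix_l$ cancel. Thus the coefficient of $\delta^2$ is
$$2^{-k}\sum_{k<i<l}e(x_l-x_i)+\sum_j\big(\Lambda u(x_j)+\psi_j(x_j)\big),$$
where the functions $\psi_j$ do not depend on $u$ or $\beta$, have size $O^*(1)$, and can be tabulated in time $2^{O(k)}$. Choose $u(x)=-\psi_j(x)/\Lambda$ at the positions in $\mathcal I_j$. There is then a number $f_0$ such that
$$\begin{aligned}f&=f_0+2^{-k}\delta^2\cdot(\text{number of conflicts})+O^*(\delta^3)&&\text{if }x_j\in\mathcal I_j\text{ for all }j,\\ f&\ge f_0+2^{-n}\delta-O^*(\delta^2)&&\text{otherwise.}\end{aligned}\tag{15}$$

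*Step 6: The show-up function.* Let $\mathcal P$ be the set of positions of admissible labels. This is the only place where the graph enters the instance. Put $t_x=1+\delta x$ and
$$\tilde p(t)=\min_{x\in\mathcal P}\big(p_x+|t-t_x|/10\big).$$
Distinct positions differ by at least one, and $|\lambda_j|\le1/100$. Hence $|p_x-p_y|\le|t_x-t_y|/20$, so $\tilde p(t_x)=p_x$ for $x\in\mathcal P$. Also, $0.45\le\tilde p\le0.65$ on $[0,1]$.

Under $\tilde p$, any schedule can be moved onto the times $t_x$, $x\in\mathcal P$, without increasing its cost. To see this, note that the patients have identical service distributions, so they may be renumbered in order of appointment. Take a patient at time $t$, and let $x$ attain the minimum defining $\tilde p(t)$.

First lower this patient's probability to $p_x$. The expectation in (11) is affine in that probability, and $R$ ranges over an interval of length at most $c_wn+1$. The cost therefore falls by at least
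$$\big[0.4\,c_w\mu(n-1)-(c_wn+1)\big]\,|t-t_x|/10 .$$

Then move the appointment to $t_x$. Couple the two systems by assigning service times in order of service. All sorted arrival times and start times move in the same direction by at most $|t-t_x|$, so the cost rises by at most $(c_wn+1)|t-t_x|$. Since $\mu=100$, the net change is nonpositive for large $n$. Repeat this for each patient.

Finally, let $p(t)$ be the average of $\tilde p$ over $[t,t+\delta^3]$. This function has $2^{O(k)}$ quadratic pieces, with a constant independent of $\beta$, and it has the smoothness and bounds stated in the theorem. Replacing $\tilde p$ by $p$ changes every cost by $O^*(\delta^3)$.

*Step 7: Conclusion.* Set $\varepsilon=\delta^3$, and choose $\beta$ so large that the gaps in (15) exceed all the error terms. Take an $\varepsilon$-optimal schedule, and move it onto the times $t_x$ as in Step 6.

If the graph is 3-colorable, the resulting cost is at most $f_0+O^*(\delta^3)$. By (15), the schedule then gives each group an admissible label, with no conflicts. If the graph is not 3-colorable, no such labels exist. Inspecting the schedule thus decides 3-colorability.

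The instance is built in time $2^{O(k)}$ and has $N=2^{\Theta(k)}$, where $k=\Theta(\sqrt v)$. A running time of $N^{o(\log N)}$ would be $2^{o(v)}$, contradicting ETH. □

**Remark 4.** By Remark 1, these instances satisfy Assumptions 1 and 2 with fixed constants. Their distribution function can be evaluated to precision $N^{-O(1)}$ in time $N^{O(1)}$ by omitting the finer layers. Theorem 6 therefore solves them in time $N^{O(\log N)}$, and the two bounds match. Their costs are $O(n^2)$, so Theorem 8 also excludes, under ETH, a fully polynomial scheme with relative error.

## 7. Conclusions

Time-dependent no-shows destroy the convexity of appointment scheduling. For independent patients with Lipschitz show-up functions bounded away from zero and service times satisfying (2) and (3), the global optimum can still be approximated in quasi-polynomial time. The reason is that random service times leave only quasi-polynomially many distinguishable states of the queue. For sessions with $T=O(\log N)$, condition (3) is unnecessary, and the bound $N^{O(\log N)}$ is optimal under ETH.

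These results concern worst-case complexity. The constants in the exponents are large, and we have not tested the method numerically. The hard instances are heavily congested and use a specially constructed distribution, so a fully polynomial scheme remains possible for particular distributions such as the exponential. For long sessions, it is also open whether the exponent $\log^2N$ can be reduced to $\log N$.
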